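# On Envelope Rejection Control in Random Walk Based Graph Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—A network that can only be crawled is usually sampled by a random walk. Li et al. proved that their rejection-controlled Metropolis-Hastings (RCMH) walk, with parameter $\alpha$, is no farther from uniform in χ-distance than the simple random walk, while accepting each move at least as often as Metropolis-Hastings. We strengthen this guarantee with a new walk, called envelope Metropolis-Hastings (EMH). On every connected graph, EMH with equal weights has χ-distance below 2 and stationary acceptance ratio at least 1/3. No choice of $\alpha$ gives RCMH constant bounds on both. Moreover, for every statistic and every $\alpha$, the per-step asymptotic variance of EMH is at most $3S$ times the total variance of RCMH, that is, its asymptotic variance plus its independent-sample variance. Here $S\le 1+\frac12\sqrt{\ln(\Delta/\delta)}$, where $\Delta$ and $\delta$ are the extreme degrees, and other weights replace $3S$ by $S$. On graphs that we construct, no re-weighted reversible walk attains a total-variance factor below $(1-\epsilon)S$, and $S$ can reach $0.39\sqrt{\ln(\Delta/\delta)}$. EMH depends on the degree distribution, but a version that learns it while walking has the same asymptotic variance.**

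## I. Introduction

Many questions about an online social network ask for the average of some quantity over its users. The user list is rarely available, so the average must be estimated by crawling. Two samplers dominate this task [2]. The re-weighted random walk (RW) never rejects a move, but its samples can be very far from uniform. The Metropolis-Hastings walk (MH) has uniform samples, but it can reject nearly all of its proposals.

Li, Yu, Qin, Mao and Jin [1] interpolated between the two. Their RCMH algorithm accepts a move from $u$ to $v$ with probability $\min\{1,(d_u/d_v)^\alpha\}$, where $\alpha\in[0,1]$. Their main result [1, Theorem 3.2] is that its χ-distance from the target is at most that of RW. This leaves three issues open. The theorem does not quantify the gain. The χ-distance ignores the correlation between samples, so it does not control the estimation error. Finally, $\alpha$ must be chosen before the crawl, although its best value depends on the graph and on the statistic.

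**Our contributions.** We propose the EMH algorithm. Its stationary distribution mixes that of RW, that of MH, and the normalized pointwise maximum of all RCMH distributions, with weights $a+b+c=1$. The mass of this maximum is denoted by $S$. Our main result (Theorem 3.2) holds in the general setting of [1, Theorem 3.2] and has three parts.

1. The χ-distance improves from the RW value $\chi_0$ to at most $(1-b)\chi_0/(1+b\chi_0)$. For $b>0$ this is bounded independently of the graph.
2. The stationary rejection ratio is at most $b+c$.
3. For every statistic, the total variance (asymptotic plus independent-sample variance, per step) is at most $S/c$ times that of RCMH with the best $\alpha$ for that statistic.

On graphs, $S\le\min\{1+\frac12\sqrt{\ln(\Delta/\delta)},\ 2+2\ln(\bar d/\delta)\}$, where $\bar d$ is the average degree.

These bounds are tight in the worst case. With $c=0$, the first two give the optimal tradeoff between χ-distance and rejection, which RCMH misses by a factor $\Omega(\sqrt\Delta)$ for every $\alpha$. With $c=1$, the third is optimal among re-weighted reversible walks on the graphs that we construct. For estimating several statistics in one crawl, with a budget small relative to the graph, it is within a factor $2+\epsilon$ of what any algorithm can achieve there.

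EMH need not beat a well-tuned RCMH on every instance, but it is never far behind in total variance. On some instances its asymptotic variance is smaller than that of every RCMH by a factor $\Omega(\Delta^{1/4})$.

**Organization.** Section II sets up the measures of efficiency. Section III presents EMH, and Section IV proves the lower bounds. Section V removes the need to know the degree distribution, for the asymptotic guarantees. Section VI compares the samplers on explicit graphs, and Section VII concludes.

**Further related work.** Chierichetti and Haddadan [3] determine the worst-case cost of estimating an average in terms of the mixing time and the average degree. We instead compare samplers on each graph and each statistic. Non-backtracking [4], self-repellent [5] and history-driven [6] walks use memory to lower the variance of a base chain. We do not claim that EMH dominates them, but our lower bound for general crawlers applies to them.

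RCMH is a form of importance tempering [7], [8]. The closest variance comparison is that of Franks and Vihola [9], who compare a re-weighted chain with a direct one up to the largest importance weight. Lemma 2.1 uses their argument and the continuous-time view of Zanella and Roberts [10].

Several ingredients of EMH are known. Defensive mixtures for independent sampling are studied by Hesterberg [11] and by Owen and Zhou [12]. Sampling nodes in proportion to degree plus a constant appears in [13]. The normalized maximum of a family of distributions, and its minimax property, are due to Shtarkov [14]. It has recently been used as a query distribution in [15]. Hesselbo and Stinchcombe [16] proposed a single Monte Carlo ensemble serving all temperatures, and our logarithmic bound on $S$ follows their idea. Our square-root bound parallels the bound on the communication barrier of parallel tempering [17]. What we add is the joint guarantee for one Markov chain and the matching lower bounds for graph sampling.

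## II. Background and Motivation

We work in the setting of [1, Section III]. Let $P$ be an irreducible chain on a finite set $V$, reversible with respect to $p$. Let $\pi$ be a positive target distribution, and put $w=\pi/p$. The goal is to estimate $\mathbb E_\pi f$.

In graph sampling, $G=(V,E)$ is a connected graph with $n$ nodes and $m$ edges, $P$ is the simple random walk, and $\pi$ is uniform. Then $p(u)=d_u/2m$ and $w(u)=\bar d/d_u$. A walk is charged one query for each proposal.

**Acceptance rules.** A *rule* is a function $h:(0,\infty)\to(0,\infty)$ with $\mathbb E_p h(w)=1$. We write $h[u]$ for $h(w(u))$. The chain $Q_h$ proposes $v\sim P(u,\cdot)$ and accepts it with probability $\min\{1,h[v]/h[u]\}$. It is reversible with respect to $\mu_h(u)=p(u)h[u]$, and the stationary probability of an accepted move from $u$ to $v$ is

$$F_h(u,v)=p(u)P(u,v)\min\{h[u],h[v]\}. \tag{1}$$

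The estimator averages $f$ along the walk with self-normalized weights $\pi/\mu_h$.

**RW, MH and RCMH.** RCMH is the rule $h_\alpha(t)=t^\alpha/Z_\alpha$, where $Z_\alpha=\mathbb E_pw^\alpha$. RW is the case $\alpha=0$, and MH is the case $\alpha=1$. We abbreviate the subscript $h_\alpha$ to $\alpha$. The χ-distance and the stationary rejection ratio of a rule are

$$\chi_h=\mathrm{var}_{\mu_h}\!\Big(\frac{\pi}{\mu_h}\Big)=\mathbb E_\pi\frac{w}{h(w)}-1,\qquad R_h=\sum_{u,v}p(u)P(u,v)\,(h[u]-h[v])_+ . \tag{2}$$

In this notation, [1, Theorem 3.2] states that $\chi_\alpha\le\chi_0$.

**Variance.** Let $\varphi=(\pi/\mu_h)(f-\mathbb E_\pi f)$. With inner products in $L^2(\mu_h)$ and inverses on mean-zero functions, define

$$s_h^2(f)=\langle\varphi,\varphi\rangle,\qquad \sigma_h^2(f)=\langle\varphi,(I+Q_h)(I-Q_h)^{-1}\varphi\rangle .$$

Here $\sigma_h^2$ is the asymptotic variance of the estimator, and $s_h^2$ is what it would be for independent samples from $\mu_h$. Following [9], we compare samplers through their sum, which we call the *total variance*:

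$$\tau_h^2(f)=\sigma_h^2(f)+s_h^2(f)=2\langle\varphi,(I-Q_h)^{-1}\varphi\rangle .$$

We always have $\sigma_h^2\le\tau_h^2$. We also have $\tau_h^2\le2\sigma_h^2$ whenever the walk does no better than independent samples. The next lemma shows in addition that $\tau_h^2$ bounds the error at finite budgets.

*Lemma 2.1:* (a) If $h\ge\gamma h'$ pointwise for some $\gamma>0$, then $\tau_h^2(f)\le\tau_{h'}^2(f)/\gamma$ for all $f$.

(b) Start from $\pi$ and run $Q_h$ in continuous time up to time $T$, making proposals at rate $\mu_h(u)/\pi(u)$ in state $u$. The expected number of proposals is $T$, and the time average of $f$ has mean squared error at most $\tau_h^2(f)/T$.

*Proof:* Let $\mathcal E_h(y)=\frac12\sum_{u,v}F_h(u,v)(y(u)-y(v))^2=\langle y,(I-Q_h)y\rangle$. The variational formula for the inverse gives

$$\tau_h^2(f)=2\sup_y\big\{2\,\mathbb E_\pi[(f-\mathbb E_\pi f)y]-\mathcal E_h(y)\big\}. \tag{3}$$

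In (a), Eq. (1) gives $\mathcal E_h\ge\gamma\mathcal E_{h'}$. Rescaling $y$ in (3) proves the claim.

In (b), the jump rates are $F_h(u,v)/\pi(u)$. The process is therefore stationary and $\pi$-reversible, with Dirichlet form $\mathcal E_h$ and mean proposal rate 1. The autocovariance of $f$ is nonnegative, and by (3) its integral over $[0,\infty)$ is $\tau_h^2(f)/2$. The variance of the time average is at most $2/T$ times this integral. ∎

Two questions now arise. Can $\chi_h$ and $R_h$ be controlled together on all graphs? And can one walk be nearly as accurate as every RCMH walk, for every $f$?

## III. The EMH Algorithm

We first define and analyze EMH for a general chain, and then specialize it to graphs.

### A. Envelope Metropolis-Hastings algorithm

Call a rule *admissible* if $h(t)$ is nondecreasing and $h(t)/t$ is nonincreasing. Every RCMH rule is admissible. The pairing argument of [1] extends to this whole class.

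*Lemma 3.1:* An admissible rule $h$ accepts each move at least as often as MH does, and $\chi_h\le\chi_0$.

*Proof:* Suppose $w(u)\ge w(v)$, and put $x=h[u]/h[v]$. Then $1\le x\le w(u)/w(v)$, which gives the first claim. For $u,v$ drawn independently from $p$,

$$1+\chi_h=\mathbb E\big[w(u)^2h[v]/h[u]\big],\qquad 1+\chi_0=\mathbb E\big[w(u)^2\big].$$

The terms $(u,v)$ and $(v,u)$ contribute to $\chi_h-\chi_0$ a nonnegative multiple of

$$w(u)^2/x+w(v)^2x-w(u)^2-w(v)^2=(x-1)\big(w(v)^2-w(u)^2/x\big)\le0 .$$

Summing over pairs proves the second claim. ∎

Let $\mathcal H$ be a nonempty family of admissible rules. Unless stated otherwise, it is the RCMH family $\{h_\alpha:0\le\alpha\le1\}$. Its *envelope* and *envelope mass* are

$$H(t)=\sup_{h\in\mathcal H}h(t),\qquad S=\mathbb E_pH(w)=\sum_u\sup_{h\in\mathcal H}\mu_h(u).$$

Both are finite, as the proof of Theorem 3.3 shows. Given $a,b,c\ge0$ with $a+b+c=1$, the EMH rule is

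$$h_*(t)=a+bt+c\,H(t)/S. \tag{4}$$

Both monotonicity conditions are preserved by suprema and by convex combinations. Hence $H/S$ and $h_*$ are admissible rules, and EMH retains both guarantees of RCMH. Our main theorem strengthens them.

*Theorem 3.2:* For every $P$, $\pi$ and $\mathcal H$ as above, EMH satisfies the following.

(i) $\displaystyle\chi_*\le\frac{(1-b)\chi_0}{1+b\chi_0}$.

(ii) $R_*\le bR_1+c\le 1-a$.

(iii) If $c>0$, then for every $f$,
$$\sigma_*^2(f)\le\tau_*^2(f)\le\frac Sc\,\inf_{h\in\mathcal H}\tau_h^2(f).$$
Moreover, $a\,\tau_*^2(f)\le\tau_0^2(f)$ and $b\,\tau_*^2(f)\le\tau_1^2(f)$.

*Proof:* (i) The case $b=1$ is trivial. Otherwise write $h_*(t)=bt+(1-b)h'(t)$, where $h'$ is an admissible rule, and let $y=w/h'(w)$. By Lemma 3.1, $\mathbb E_\pi y=1+\chi_{h'}\le1+\chi_0$. The map $y\mapsto y/(by+1-b)$ is increasing and concave, so

$$1+\chi_*=\mathbb E_\pi\frac{y}{by+1-b}\le\frac{1+\chi_0}{1+b\chi_0}.$$

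Subtracting 1 gives (i).

(ii) All three terms of (4) are nondecreasing in $t$, so their positive parts in (2) add. Thus $R_*=aR_0+bR_1+cR_{H/S}$. Now use $R_0=0$ and $R_{H/S}\le1$.

(iii) We have $h_*\ge(c/S)h$ for every $h\in\mathcal H$. We also have $h_*\ge ah_0$ and $h_*\ge bh_1$. Apply Lemma 2.1(a). ∎

The total variance on the right of (iii) cannot be replaced by $\sigma_h^2$. On a star, RW alternates between the hub and the leaves, and so estimates the hub indicator with $\sigma_0^2=0$.

Part (iii) is useful because $S$ is small. Let $\eta=\sum_u\min\{p(u),\pi(u)\}$.

*Theorem 3.3:* For the RCMH family,
$$S\le1+\tfrac12\sqrt{\mathbb E_\pi\ln w-\mathbb E_p\ln w}.$$
For every family of admissible rules, including the family of all of them, $S\le2+2\ln(1/\eta)$.

*Proof:* Let $\ell=\ln w$ and $e(\alpha)=\mathbb E_{\mu_\alpha}\ell$. Differentiation gives $\partial_\alpha\mu_\alpha(u)=\mu_\alpha(u)(\ell(u)-e(\alpha))$ and $e'(\alpha)=\mathrm{var}_{\mu_\alpha}\ell$. For every $u$,

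$$\max_\alpha\mu_\alpha(u)\le\mu_0(u)+\int_0^1(\partial_\alpha\mu_\alpha(u))_+\,d\alpha .$$

Summing over $u$ and applying the Cauchy-Schwarz inequality twice, we get

$$S\le1+\frac12\int_0^1\mathbb E_{\mu_\alpha}|\ell-e(\alpha)|\,d\alpha\le1+\frac12\int_0^1\sqrt{e'(\alpha)}\,d\alpha\le1+\frac12\sqrt{e(1)-e(0)} .$$

For the second bound, put $\Phi(t)=\mathbb E_p\min\{w,t\}$, so that $\Phi(1)=\eta$. An admissible rule satisfies $h(r)\ge h(t)\min\{1,r/t\}$ for all $r,t$. Averaging over $r=w$ under $p$ shows that $H(t)\le t/\Phi(t)$.

For $t\ge1$ we have $\Phi(t)\ge\max\{\eta,\pi(w\le t)\}$. Listing the states by increasing $w$ gives

$$\sum_{u:\,w(u)\ge1}p(u)H(w(u))\le\sum_u\frac{\pi(u)}{\max\{\eta,\pi(w\le w(u))\}}\le\int_0^1\frac{dx}{\max\{\eta,x\}}=1+\ln\frac1\eta .$$

For $t<1$ we have $\Phi(t)/t\ge\max\{\eta,p(w\ge t)\}$, because $\Phi$ is concave and $\Phi(0)=0$. Listing the states by decreasing $w$ bounds the remaining sum by the same integral. ∎

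### B. EMH algorithm for graph sampling

On a graph, $\mu_\alpha(u)=d_u^{1-\alpha}/\sum_vd_v^{1-\alpha}$, and EMH has stationary distribution

$$\mu_*(u)=a\,\frac{d_u}{2m}+\frac bn+\frac cS\max_{0\le\alpha\le1}\mu_\alpha(u).$$

Given the degree distribution, $n\mu_*(u)$ is a function of $d_u$ alone. Algorithm 1 therefore makes one query per step, as RCMH does.

```
Algorithm 1  EMH algorithm for graph sampling
1: u ← seed node
2: for each step do
3:    record u with weight 1/(n μ*(u))
4:    draw a uniform neighbor v of u and query it
5:    with probability min{1, (μ*(v)/d_v)/(μ*(u)/d_u)}, set u ← v
6: return the weighted average of f over the recorded nodes
```

*Corollary 3.4:* On every connected graph,
$$S\le\min\Big\{1+\tfrac12\sqrt{\ln(\Delta/\delta)},\ 2+2\ln(\bar d/\delta)\Big\}.$$
With $a=b=c=1/3$, EMH has $\chi_*<2$ and $R_*\le2/3$, and $\tau_*^2(f)\le3S\,\tau_\alpha^2(f)$ for all $f$ and $\alpha$.

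*Proof:* The values of $\ln w$ lie in an interval of length $\ln(\Delta/\delta)$, and $\eta\ge n\delta/2m=\delta/\bar d$. Apply Theorems 3.2 and 3.3. ∎

## IV. Optimality of the EMH Algorithm

We show that each part of Theorem 3.2 is tight, already for graph sampling.

### A. Deviation versus rejection

With $c=0$, EMH has rejection ratio at most $b$ and χ-distance at most $(1-b)\chi_0/(1+b\chi_0)$. No choice of acceptance probabilities has a better guarantee.

*Theorem 4.1:* Let $x\ge2$ be an integer, $b\in(0,1)$ and $\epsilon>0$. There is a connected graph with $|\chi_0-x|\le\epsilon$ and the following property. Every irreducible chain that proposes from $P$ and has stationary rejection ratio at most $b$ has χ-distance at least $(1-b)x/(1+bx)-\epsilon$.

*Proof:* Take a clique of $(x-1)j+1$ hubs and attach $j$ leaves to each hub, so that every hub has degree $xj$. The set $L$ of leaves has $p(L)=1/(1+x)$ and $\pi(L)=j/(j+1)$. Hence $\chi_0\to x$ as $j\to\infty$.

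Let $y$ be the stationary mass of $L$ under the chain. The flow out of $L$ equals the flow into $L$, which is at most $(1-y)/x$. Every proposal from a leaf is a hub, so $b\ge y-(1-y)/x$. This means $y\le(1+bx)/(1+x)$. By the Cauchy-Schwarz inequality, one plus the χ-distance is at least $\pi(L)^2/y$. Let $j\to\infty$. ∎

For $a=b=1/2$, EMH has $(1+\chi_*)/(1-R_*)\le4$ on every graph. For RCMH this quantity is unbounded, even when $\alpha$ is tuned to the graph.

*Theorem 4.2:* For every integer $D\ge2$ there is a connected graph with $\Delta=D^2+D+1$ on which $(1+\chi_\alpha)/(1-R_\alpha)\ge D/36$ for all $\alpha\in[0,1]$.

*Proof:* Join each of $D$ hubs to the same $D^2$ middle nodes. Attach $D$ leaves to each hub, and add one edge between two hubs. Then $n\le3D^2$ and $m\le2D^3$.

Let $W=\sum_ud_u^{1-\alpha}$. The middle nodes give $W\ge D^{3-\alpha}$, and the leaves give $\sum_ud_u^{\alpha-1}\ge D^2$. Therefore

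$$1+\chi_\alpha=\frac W{n^2}\sum_ud_u^{\alpha-1}\ge\frac{D^{1-\alpha}}9 .$$

On an edge, $F_\alpha(u,v)=\max\{d_u,d_v\}^{-\alpha}/W$. Every edge meets a hub, so $1-R_\alpha\le2mD^{-2\alpha}/W\le4D^{-\alpha}$. Dividing the two bounds gives the result. ∎

### B. The envelope mass cannot be avoided

A *profile* consists of even integers $4\le k_0<\dots<k_K$ and positive integers $n_0,\dots,n_K$, where $K\ge1$. Given a profile and an integer $N>2k_K$, we build a base graph $B$ as follows.

Class $j$ consists of $Nn_j$ nodes on a circle, each joined to the $k_j/2$ nearest nodes on either side. In each class, delete one edge $x_jy_j$ between consecutive nodes. Then add the edges $y_jx_{j+1}$, with indices modulo $K+1$. The result is connected and nonbipartite, and all nodes of class $j$ still have degree $k_j$.

The graph $G_M$ replaces each node of $B$ by a *block* of $M$ nonadjacent nodes, and each edge by a complete bipartite graph. The distribution of $w$, and hence $S$, depends only on the profile and on $\mathcal H$.

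Let $V_j$ be the union of the blocks of class $j$ other than those of $x_j$ and $y_j$. Put $S_j=\sup_{h\in\mathcal H}\mu_h(V_j)$. Each $\mu_h$ is constant on a class, so

$$S':=\sum_jS_j=\sum_j\sum_{u\in V_j}\sup_{h\in\mathcal H}\mu_h(u)\ge(1-2/N)S. \tag{5}$$

*Lemma 4.3:* Let $f$ be supported on $\bigcup_jV_j$ and sum to zero on every block. Then every rule $h$ satisfies

$$\sigma_h^2(f)=s_h^2(f)=\tfrac12\tau_h^2(f)=\sum_u\frac{f(u)^2}{n^2\mu_h(u)} .$$

*Proof:* The function $\varphi=f/(n\mu_h)$ also sums to zero on every block. A move into a block lands on a uniform node of that block, so $(Q_h\varphi)(u)=Q_h(u,u)\varphi(u)$. A node of $V_j$ has only neighbors of its own degree, so it never rejects. Thus $Q_h\varphi=0$. ∎

To treat arbitrary algorithms, give every node a label $\pm1$, revealed when the node is queried. Let $f_j$ equal the label on $V_j$ and zero elsewhere. A *crawler* is any randomized algorithm that knows $G_M$, queries nodes of its choice adaptively, and outputs estimates of all of $\mathbb E_\pi f_0,\dots,\mathbb E_\pi f_K$.

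We use the following random labels. Draw $q_0,\dots,q_K$ independently from $\mathrm{Beta}(A,A)$. Given these, label the nodes of $V_j$ independently, with $+1$ having probability $q_j$. All other labels are $+1$.

*Lemma 4.4:* (a) Suppose a crawler queries $T_j$ distinct nodes of $V_j$ in expectation. Averaged over the labels, its mean squared error $\mathrm{MSE}_j$ for $\mathbb E_\pi f_j$ satisfies

$$\sqrt{\mathrm{MSE}_j}\ge\pi(V_j)\Big(\frac{2A}{2A+1}\cdot\frac1{\sqrt{2A+1+T_j}}-\frac1{\sqrt M}\Big).$$

(b) For fixed $B$ and $h$, as $A,M\to\infty$,
$$\mathbb E\,\tau_h^2(f_j)\le(2+o(1))\,\pi(V_j)^2/\mu_h(V_j).$$

*Proof:* Put $\theta=2q_j-1$, so that $\mathbb E\theta^2=1/(2A+1)$.

(a) Suppose the crawler has seen $t$ labels in $V_j$. The posterior of $q_j$ is a Beta distribution whose parameters sum to $2A+t$. Hence the posterior variance of $\theta$ is $Y/X$, where $X=2A+1+t$, $Y=1-\hat\theta^2$, and $\hat\theta$ is the posterior mean. Since $0\le Y\le1$, we have $\mathbb E\sqrt Y\ge\mathbb EY\ge2A/(2A+1)$. By the Cauchy-Schwarz inequality, every estimator of $\theta$ has mean squared error at least

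$$\mathbb E[Y/X]\ge\frac{(\mathbb E\sqrt Y)^2}{\mathbb EX}\ge\frac{(2A/(2A+1))^2}{2A+1+T_j}.$$

The quantity $\mathbb E_\pi f_j/\pi(V_j)$ is the mean label of $V_j$, which is within $M^{-1/2}$ of $\theta$ in $L^2$. The triangle inequality gives (a).

(b) Write $f_j=f'+f''$, where $f'$ averages $f_j$ over each block. Since $\sum_uf''(u)^2\le|V_j|$, Lemma 4.3 gives $\tau_h^2(f'')\le2\pi(V_j)^2/\mu_h(V_j)$.

The sequence of visited blocks is the chain with rule $h$ on $B$. So $\tau_h^2(f')$ is a quadratic form in the block averages, with coefficients that do not depend on $M$. Each block average has second moment at most $1/(2A+1)+1/M$. Hence $\mathbb E\tau_h^2(f')\to0$. As $\tau_h$ is a seminorm, Minkowski's inequality gives (b). ∎

*Theorem 4.5:* Fix a profile, a family $\mathcal H$ and $\epsilon>0$, and take $N$ sufficiently large.

(a) Let $Q$ be any irreducible reversible chain on $G_2$ that moves along edges or stays put, used with the re-weighted estimator. If its total variance is at most $\rho\,\tau_h^2(f)$ for all $f$ and all $h\in\mathcal H$, then $\rho\ge(1-\epsilon)S$.

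(b) Let $T$ be sufficiently large, and let $M$ be sufficiently large given $T$. Suppose that, for every labeling, a crawler on $G_M$ makes at most $T$ queries in expectation and estimates each $\mathbb E_\pi f_j$ with mean squared error at most $\rho\inf_{h\in\mathcal H}\tau_h^2(f_j)/T$. Then $\rho\ge(1-\epsilon)S/2$.

*Proof:* (a) Let $\mu$ be the stationary distribution of $Q$. Take a block $\{u,u'\}\subset V_j$, and let $f=\mathbf 1_u-\mathbf 1_{u'}$ and $\varphi=f/(n\mu)$. The nodes $u$ and $u'$ are nonadjacent, so $\langle\varphi,Q\varphi\rangle\ge0$. Since $1/(1-\lambda)\ge1+\lambda$ on $[-1,1)$, the total variance of $Q$ is at least

$$2\langle\varphi,\varphi\rangle=\frac2{n^2}\Big(\frac1{\mu(u)}+\frac1{\mu(u')}\Big)\ge\frac8{n^2(\mu(u)+\mu(u'))}.$$

By Lemma 4.3, $\tau_h^2(f)=4/(n^2\mu_h(u))$. Hence $\rho\,(\mu(u)+\mu(u'))\ge2\sup_h\mu_h(u)$. Summing over the blocks gives $\rho\ge S'$, and (5) finishes the proof.

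(b) Let $\zeta>0$ be small, and choose $h^{(j)}\in\mathcal H$ with $\mu_{h^{(j)}}(V_j)\ge(1-\zeta)S_j$. Use the random labels. Since $\sum_jT_j\le T$, some $j$ has $T_j\le TS_j/S'$. Choose $A$, then $T$, and then $M$ large. Lemma 4.4 gives

$$\mathrm{MSE}_j\ge(1-\zeta)\frac{\pi(V_j)^2S'}{TS_j},\qquad\mathbb E\,\tau_{h^{(j)}}^2(f_j)\le\frac{2\pi(V_j)^2}{(1-\zeta)^2S_j}.$$

Averaging the assumed guarantee over the labels yields $\rho\ge(1-\zeta)^3S'/2$. Now apply (5). ∎

EMH with $c=1$ attains $\rho=S$ in (a). By Lemma 2.1(b), it also attains $\rho=S$ in (b), apart from the single query of a uniform starting node. It remains to see how large $S$ can be.

*Corollary 4.6:* For all large $K$, there is a profile with $\Delta/\delta=2^K$ for which the RCMH family has $S\ge0.39\sqrt{\ln(\Delta/\delta)}$.

*Proof:* Let $k_i=4\cdot2^i$, and take $n_i$ proportional to $2^{-i^2/(2K)}$. By continuity of $S$, these proportions may be approximated by integers. For $\alpha=1-j/K$, the $\mu_\alpha$-mass of class $i$ is proportional to $2^{-(i-j)^2/(2K)}$. Comparison with the Gaussian integral gives $\sum_{i\in\mathbb Z}2^{-i^2/(2K)}\le1+3.02\sqrt K$. So class $j$ has mass at least $1/(1+3.02\sqrt K)$, and

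$$S\ge\frac{K+1}{1+3.02\sqrt K}.$$

For large $K$, this exceeds $0.39\sqrt{K\ln2}$. ∎

This log-normal profile also shows why (4) needs the envelope term. For even $K$, the middle class has mass at most $2^{-K/8}$ under both $p$ and $\pi$. By Lemma 4.3, every rule (4) with $c=0$ then loses a factor $(\Delta/\delta)^{1/8-o(1)}$ to RCMH with $\alpha=1/2$.

## V. Adaptive Algorithm

EMH uses the degree distribution, and some dependence on the graph is necessary. Suppose a rule is fixed in advance so that its stationary distribution is proportional to $\beta(d_u)$. Take $G_2$ with the two degrees $8$ and $\Delta$, and apply Lemma 4.3.

- As $n_1/n_0\to\infty$, the variance ratio against MH for a statistic on $V_0$ tends to $\beta(\Delta)/\beta(8)$.
- As $n_0/n_1\to\infty$, the ratio against RW for a statistic on $V_1$ tends to $\Delta\beta(8)/(8\beta(\Delta))$.

One of these limits is at least $\sqrt{\Delta/8}$.

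The required information can be learned from the walk itself. Suppose we can evaluate $\omega=\kappa w$ for an unknown constant $\kappa>0$. On a graph, $\omega(u)=1/d_u$. For a probability vector $\nu$ on $V$, define

$$z_\alpha(\nu)=\mathbb E_\nu\,\omega^{\alpha-1},\qquad H_\nu(t)=\max_{0\le\alpha\le1}\frac{t^\alpha}{z_\alpha(\nu)},\qquad S_\nu=\mathbb E_\nu\frac{H_\nu(\omega)}{\omega},$$

$$g_\nu(t)=\frac a{z_0(\nu)}+\frac{bt}{z_1(\nu)}+\frac{cH_\nu(t)}{S_\nu}.$$

Since $z_\alpha(\pi)=\kappa^{\alpha-1}Z_\alpha$, we have $\omega^\alpha/z_\alpha(\pi)=\kappa h_\alpha(w)$. It follows that $S_\pi=S$ and $g_\pi(\omega)=\kappa h_*(w)$.

Algorithm 2 replaces $\pi$ by a running estimate. On a graph it only needs a histogram of degrees.

```
Algorithm 2  Adaptive EMH algorithm
1: u ← seed node; ν ← point mass at u
2: for t = 1, 2, ..., T do
3:    record u with weight r_ν(u) = ω(u)/g_ν(ω(u))
4:    draw v from P(u,·)
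5:    with probability min{1, g_ν(ω(v))/g_ν(ω(u))}, set u ← v
6:    if t is a power of 2, set ν ← normalized weighted histogram of all records
7: return the weighted average of f over all records
```

*Theorem 5.1:* Fix $P$, $\pi$, $f$ and any seed, and let $\mathcal H$ be the RCMH family. As $T\to\infty$, the output $\hat f_T$ of Algorithm 2 satisfies

$$\sqrt T(\hat f_T-\mathbb E_\pi f)\Rightarrow\mathcal N(0,\sigma_*^2(f)).$$

Almost surely, the visit frequencies tend to $\mu_*$ and the fraction of rejected proposals tends to $R_*$.

*Proof:* We use the standard martingale decomposition for adaptive chains [18]. Let $X_t$ and $\nu_t$ be the state and the parameter at the start of step $t$. For fixed $\nu$, the kernel $Q_\nu$ is irreducible, with stationary distribution $\mu_\nu\propto p\,g_\nu(\omega)$. All these objects are continuous in $\nu$ on the compact simplex.

Let $\psi_\nu:V\to\mathbb R$ be continuous in $\nu$, and put

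$$y_\nu=(I-Q_\nu+\mathbf 1\mu_\nu)^{-1}(\psi_\nu-\mathbb E_{\mu_\nu}\psi_\nu).$$

Then $y_\nu$ is continuous and bounded, and $(I-Q_\nu)y_\nu=\psi_\nu-\mathbb E_{\mu_\nu}\psi_\nu$. The parameter changes $O(\log T)$ times, so telescoping between changes gives

$$\sum_{t\le T}\big(\psi_{\nu_t}(X_t)-\mathbb E_{\mu_{\nu_t}}\psi_{\nu_t}\big)=\sum_{t\le T}\big(y_{\nu_t}(X_{t+1})-(Q_{\nu_t}y_{\nu_t})(X_t)\big)+O(\log T). \tag{6}$$

The sum on the right is a martingale with bounded increments, so it is $o(T)$ almost surely.

First take $\psi_\nu=r_\nu\cdot(\mathbf 1_v-\pi(v))$. This has mean zero because $\mu_\nu r_\nu\propto\pi$. The weights $r_\nu$ are bounded below, so (6) shows that $\nu_t\to\pi$ almost surely. Applying (6) again, we obtain for every continuous $\psi$

$$\frac1T\sum_{t\le T}\psi_{\nu_t}(X_t)\to\mathbb E_{\mu_*}\psi_\pi\quad\text{almost surely.} \tag{7}$$

This gives the limit of the visit frequencies. It also gives the limit of the rejection fraction, since realized rejections differ from their conditional probabilities by bounded martingale increments. Because $r_\pi=\pi/\mu_*$, the average weight tends to 1.

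Finally take $\psi_\nu=r_\nu\cdot(f-\mathbb E_\pi f)$, which again has mean zero. By (7), the average conditional variance of the increments in (6) tends to

$$\mathbb E_{\mu_*}\big[Q_*(y_\pi^2)-(Q_*y_\pi)^2\big]=\langle(I-Q_*)y_\pi,(I+Q_*)y_\pi\rangle=\sigma_*^2(f).$$

A martingale with bounded increments whose average conditional variance converges to a constant is asymptotically normal with that variance, after division by $\sqrt T$ [19, Corollary 3.1]. Dividing by the average weight completes the proof. ∎

## VI. Analytical Evaluation

We compare the samplers by calculation and report no experiments. Throughout this section, $a=b=c=1/3$.

**Size of the envelope.** The largest maximum degree among the four networks in [1, Table I] is 95,354. Corollary 3.4 gives $S<2.7$ for every connected graph whose maximum degree is at most this value.

**Comparison with the best RCMH.** EMH can be polynomially better than RCMH, even when $\alpha$ is tuned to both the graph and the statistic.

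*Theorem 6.1:* For every integer $D\ge2$, there are a connected graph with $\Delta=8D^2$ and a function $f$ such that

$$\sigma_*^2(f)\le20,\qquad\sigma_\alpha^2(f)\ge D^{1-\alpha}+D^\alpha\ge2\sqrt D\quad\text{for all }\alpha\in[0,1].$$

*Proof:* Take $G_2$ with $(k_0,k_1,k_2)=(4,4D,4D^2)$ and $(n_0,n_1,n_2)=(D,D,1)$. For $j\in\{0,2\}$, let $f$ take the values $1/\pi(V_j)$ and $-1/\pi(V_j)$ on the two nodes of each block in $V_j$. Let $f=0$ elsewhere. By Lemma 4.3,

$$\sigma_h^2(f)=1/\mu_h(V_0)+1/\mu_h(V_2).$$

Under $\mu_\alpha$, the class masses are in the ratio $D^{\alpha-1}:1:D^{-\alpha}$, which gives the lower bound. Class 0 has $\pi$-mass at least $1/3$, and class 2 has $p$-mass at least $1/3$. Since $\mu_*\ge(p+\pi)/3$ and $N>32$, both $\mu_*(V_0)$ and $\mu_*(V_2)$ are at least $1/10$. ∎

**Comparison with non-backtracking walks.** Take the same profile with the random labels of Section IV, and let $A$, then $T$, and then $M$ be large. Consider any stationary walk with node marginal $p$, such as the non-backtracking walk [4]. In $T$ steps it makes at most $T/D$ expected visits to $V_0$. By Lemma 4.4(a), its average mean squared error for $f_0$ is at least $(1-o(1))D\,\pi(V_0)^2/T$, whatever estimator it uses.

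By Lemmas 2.1(b) and 4.4(b), continuous-time EMH from a uniform start achieves at most $(20+o(1))\pi(V_0)^2/T$. The gap is a factor $\Omega(\sqrt{\Delta/\delta})$.

## VII. Conclusion

We strengthened the χ-distance theorem for RCMH by changing the acceptance rule. With positive weights, EMH keeps the χ-distance bounded and the acceptance ratio bounded away from zero. Its total variance is within a factor $O(1+\sqrt{\log(\Delta/\delta)})$ of that of every RCMH walk, for every statistic. Each bound is optimal in the worst case in the sense of Section IV. Our finite-budget guarantee assumes a known degree distribution and a uniform starting node. For the adaptive algorithm we have proved only asymptotic guarantees, and bounding its learning time remains open.
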